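# Margin Based Feature Selection - Optimal Bounds for Any Number of Candidate Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When features are selected on the training data, the nearest neighbor rule that uses them may look more accurate than it is. Gilad-Bachrach, Navot and Tishby (2004) bounded this effect using margins. For a set $F$ chosen from $N$ features, $m$ points in a ball of radius $R$ and margin $\gamma$, their remainder is $\sqrt{(d+|F|\ln N)/m}$ up to logarithmic factors, where $d$ is exponential in $|F|$. We prove a bound in terms of the leave-one-out margin whose remainder is of order $\sqrt{|F|\ln(1+R/\gamma)/m}$. Thus $d$ is replaced by $\ln d$, and $N$ disappears. The bound holds for all real feature weights simultaneously and for any number of classes. In terms of the original sample-margin it gives the remainder $d/m+O(\sqrt{(\ln d)/m})$. We also prove lower bounds, which show that our main bound is optimal up to a constant factor among bounds that do not involve $N$.

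## 1. Introduction

The accuracy of the 1-Nearest Neighbor rule (1-NN) depends heavily on the features used to measure distance. These features are usually chosen from a large pool, using the same sample that the rule later stores. A generalization bound must therefore hold for every choice the selection method might make.

Gilad-Bachrach et al. (2004) proposed to select features by the margin they induce, and gave two algorithms for doing so, *G-flip* and *Simba*. Their main theorem concerns two classes and data in a ball of radius $R$ in $\mathbb R^N$. With probability $1-\delta$, for every feature set $F$ and every $\gamma\in(0,1]$, the error of 1-NN exceeds the fraction of training points with sample-margin below $\gamma$ by at most

$$\sqrt{\frac2m\left(d_0\ln\frac{34em}{d_0}\log_2(578m)+\ln\frac8{\gamma\delta}+(|F|+1)\ln N\right)},\qquad d_0=\left(\frac{64R}\gamma\right)^{|F|}.\tag{1}$$

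The term $d_0$ comes from treating 1-NN as an arbitrary Lipschitz function. This approach was developed for metric spaces by von Luxburg & Bousquet (2004), Gottlieb et al. (2014a) and Kontorovich & Weiss (2014). It cannot avoid the exponential term, since the fat-shattering dimension of the Lipschitz class equals a packing number (Ashlagi et al., 2026). Sample compression gives sharper bounds, in terms of the size of a net (Gottlieb et al., 2014b; Hanneke & Kontorovich, 2021). The term $|F|\ln N$ comes from a union bound over feature sets, and a logarithmic dependence on $N$ is the usual price of selection (see Ng, 1998).

In this paper we show that both terms can be replaced by the single term $|F|\ln(1+4R/\gamma)$. We work with the leave-one-out margin, which is the margin that *G-flip* and *Simba* optimize. The resulting bound does not depend on the number of candidate features and has no $\log m$ factor. It also covers real weight vectors, such as those returned by *Simba*.

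The rest of the paper is arranged as follows. Section 2 defines the margins and the complexity of a weight vector. Section 3 states the generalization bound and compares it with earlier ones. Section 4 gives the lower bounds, and section 5 concludes. The proofs are in appendix A.

## 2. Margins

Let $\mathcal D$ be a distribution over $\mathbb R^N\times\mathcal Y$, where $\mathcal Y$ is a finite or countable set of labels. Let $S=\{(x_i,y_i)\}_{i=1}^m$ be a sample with $m\ge2$. A weight vector $w\in\mathbb R^N$ defines $\|z\|_w=(\sum_jw_j^2z_j^2)^{1/2}$. A feature set $F$ is identified with its indicator vector.

We write $h_w$ for the 1-NN rule built on $S$ with $\|\cdot\|_w$, with ties broken in any measurable way. Its generalization error is $er_{\mathcal D}(h_w)=\Pr_{(x,y)\sim\mathcal D}[h_w(x)\ne y]$.

### 2.1. Two Empirical Errors

We use the two margins of Crammer et al. (2002) and Gilad-Bachrach et al. (2004). A minimum over the empty set is $+\infty$.

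**Definition 1** *The hypothesis-margin of $(x,y)$ with respect to a nonempty labeled set $P$ is*

$$\theta^w_P(x,y)=\frac12\Big(\min_{(x',y')\in P,\ y'\ne y}\|x-x'\|_w-\min_{(x',y')\in P,\ y'=y}\|x-x'\|_w\Big).$$

*Writing $S\setminus i$ for the sample without its $i$-th point, the leave-one-out margin error is*

$$\hat L^\gamma_S(w)=\frac1m\big|\{i:\theta^w_{S\setminus i}(x_i,y_i)<\gamma\}\big|.$$

**Definition 2** *The decision boundary of $h_w$ is the set of points whose nearest sample points do not all have the same label. The sample-margin of $x_i$ is its $\|\cdot\|_w$-distance from this set. We denote by $\hat{er}^\gamma_S(h_w)$ the fraction of sample points that are misclassified or have sample-margin less than $\gamma$.*

Definition 2 places ties on the boundary. It agrees with the topological boundary unless two sample points with different labels are at distance zero, in which case it gives both of them margin zero.

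Let $t_i$ be the distance from $x_i$ to the nearest sample point with another label. Then

$$t_i/2\ \le\ \text{sample-margin of }x_i\ \le\ t_i.\tag{2}$$

For the left inequality, a boundary point is at least as close to some sample point with another label as it is to $x_i$. For the right inequality, the segment from $x_i$ to a sample point with another label meets the boundary, by continuity. In particular $\hat{er}^\gamma_S(h_w)\le\hat L^\gamma_S(w)$.

### 2.2. Margin Based Complexity

**Definition 3** *The complexity of $w$ at margin $\gamma$, for data in a ball of radius $R$, is*

$$\kappa(w,\gamma)=\sum_{j=1}^N\ln\left(1+\left\lfloor\frac{4R|w_j|}\gamma\right\rfloor\right).$$

For a feature set, $\kappa(F,\gamma)\le|F|\ln(1+4R/\gamma)$. Weights smaller than $\gamma/(4R)$ contribute nothing, however many there are. We also always have $\kappa(w,\gamma)\le16R^2\|w\|_2^2/\gamma^2$, a multiple of the radius-margin ratio familiar from linear classifiers.

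## 3. Theoretical Analysis

### 3.1. The Generalization Bound

The main result of this paper is the following.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let the instances of $\mathcal D$ lie in a ball of radius $R$ in $\mathbb R^N$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, for every $w\in\mathbb R^N$ and every $\gamma>0$,*

$$er_{\mathcal D}(h_w)\le\hat L+C\sqrt\Delta,\qquad\text{where}\quad\hat L=\hat L^\gamma_S(w),\quad\Delta=\frac{\kappa(w,\gamma)+\ln(e/\delta)}m.\tag{3}$$

*On the same event, whenever $\Delta\le1$,*

$$er_{\mathcal D}(h_w)\le\hat L+C\left(\sqrt{\hat L\Delta}\,\ln\frac{e^2}{\hat L}+\Delta\ln^2\frac{e^2}\Delta\right).\tag{4}$$

The first term in the parentheses is read as zero when $\hat L=0$.

For a feature set, the remainder is small once $m$ is large compared with $|F|\ln(1+R/\gamma)$. The rule may still perform badly in high dimension, but the theorem shows that this is then visible in $\hat L$. The radius $R$ is measured in the full space, as in (1), and enters only through a logarithm.

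Theorem 1 also improves (1) in terms of the sample-margin.

**Corollary 1** *On the event of theorem 1, for every feature set $F$ and every $\gamma>0$,*

$$er_{\mathcal D}(h_F)\le\hat{er}^\gamma_S(h_F)+\frac dm+2C\sqrt{\frac{\ln d+\ln(e/\delta)}m},\qquad d=\left(1+\frac{4R}\gamma\right)^{|F|}.\tag{5}$$

*The term $d/m$ may be replaced by the fraction of sample points that have no other sample point within distance $\gamma/2$.*

Note that $d\le d_0$ whenever $\gamma\le60R$. The exponential quantity has moved out of the square root, and the factors $\log m$ and $\ln N$ are gone.

### 3.2. Comparison to Earlier Bounds

Consider first a fixed metric of diameter one and doubling dimension $D$. Kontorovich & Weiss (2014) obtain a remainder of order

$$\min\Big\{\gamma^{-1}(\ln|\mathcal Y|/m)^{1/(D+1)},\ \gamma^{-D/2}(\ln|\mathcal Y|/m)^{1/2}\Big\}.$$

Hanneke & Kontorovich (2021) treat a different rule, 1-NN on a $\gamma$-net with majority labels. If the net has $d'$ points and the training error is $\hat e$, their remainder at fixed confidence is of order $\sqrt{\hat e\,d'/m}+d'/m$. In both results a covering number stands under the root, and a union bound over feature sets introduces $N$. In (5) only the logarithm of the covering number stands under the root. When $F$ is fixed in advance and $\hat e=0$, the compression bound has the advantage over (4) of containing no $\log m$ factor.

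For a fixed metric, the leave-one-out error satisfies a dimension-free second moment bound (Rogers & Wagner, 1978). It also satisfies exponential bounds whose constants grow exponentially with the dimension (Devroye & Wagner, 1979; Celisse & Mary-Huard, 2018). A union bound over feature sets again introduces $N$. We show in section 4 that without a margin some dependence on $N$ is unavoidable.

Verma & Branson (2015) give metric learning bounds that are free of $N$. They concern Lipschitz losses on independent pairs of points, rather than the error of 1-NN. For a loss that resolves squared distances at scale $\gamma^2$, they give a remainder of order $(R/\gamma)^2\sqrt{|F|/m}$.

### 3.3. Method of Proof

Since the data lie in a ball, only a few features can contribute much to the average squared distance between neighbors. One would like to count only subsets of these features. There are two difficulties. First, the neighbors depend on the selected features, so the important features are not known in advance. Second, one point may be the neighbor of a large part of the data, so its absence from the sample can change many margins at once.

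We handle both with one random procedure on a double sample. It reveals weights a batch at a time and recomputes the neighbors after each step. It may also delete points that it guesses are absent from the training sample. Revealing weights has a cost that is independent of $N$. Deletions pay for themselves, because a given set of $t$ points is absent with probability at most $2^{-t}$.

Several ingredients are borrowed. The double sample is due to Vapnik & Chervonenkis (1971). The adaptive revealing is modeled on the fingerprints of Kleitman & Winston (1982), and the deletions on the deletion method (Janson & Ruciński, 2004). Local dependence is handled by coloring, as in Janson (2004). Chaining with probability measures in place of nets follows Audibert & Bousquet (2007).

## 4. Lower Bounds

The lower bounds use only two classes. We keep the notation $\hat L$ and $\Delta$ of theorem 1, and break ties by sample index.

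**Theorem 2** *There is an absolute constant $c>0$ for which the following hold.*

*(a) Let $R,\gamma>0$, $k\ge2$ and $w_1\ge\dots\ge w_k\ge8\gamma/R$. Let $m$ and $\delta$ satisfy $\delta\le c$ and $\Delta\le c$. There are $N$ and a distribution on a ball of radius $R$ in $\mathbb R^N$ such that, with probability greater than $\delta$, some $w'\in\mathbb R^N$ whose nonzero entries are $w_1,\dots,w_k$ satisfies*

$$er_{\mathcal D}(h_{w'})\ge\hat L^\gamma_S(w')+c\sqrt\Delta.$$

*(b) Let $k\ge1$, $m\ge2$ and $0<\gamma\le R/4$. There is a distribution on a ball of radius $R$ in $\mathbb R^k$ such that, with probability at least $1/7$, the set $F$ of all $k$ features satisfies $\hat{er}^\gamma_S(h_F)=0$ and*

$$er_{\mathcal D}(h_F)\ge c\min\{1,(R/2\gamma)^k/m\}.$$

*(c) Let $R=3$, $\gamma=1/2$ and $\eta,\delta\in(0,1)$. There are $m$, $N$ and a distribution on a ball of radius $R$ such that, with probability at least $1-\eta$, some feature set $F$ has $\hat L\le\eta$, $\Delta\le\eta$ and*

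$$er_{\mathcal D}(h_F)\ge\hat L+c\left(\sqrt{\hat L\Delta}\,\ln\frac{e^2}{\hat L}+\Delta\ln^2\frac{e^2}\Delta\right).$$

Part (a) shows that $\kappa$ is the correct complexity for each such list of weights, and in particular for feature sets of each size $k\ge2$ when $\gamma\le R/8$. Since $\hat{er}^\gamma_S\le\hat L^\gamma_S$, it also shows that the square root in (5) is needed. By part (b), so is the term $d/m$, up to the constant in the base of $d$. By part (c), the remainder in (4), including its logarithms, cannot be multiplied by a factor that tends to zero with $\hat L$ and $\Delta$.

Part (a) also explains the role of the margin. Take two unit weights, and take $\gamma$ so small that $\Delta$ is a constant. Then, for every large $m$, the ordinary leave-one-out error of a selected pair of features can underestimate the true error by a constant.

## 5. Summary and Further Research Directions

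We have determined, up to a constant factor, the worst-case price of choosing features for 1-NN from an unrestricted pool. At margin $\gamma$ it is $\sqrt{\kappa(w,\gamma)/m}$. The bound applies to any selection or weighting method.

We have not optimized the constants. The distribution in theorem 2(a) has a very large number of features, so better bounds may hold when $N$ is also small. It would be interesting to extend the analysis to votes among several neighbors and to general linear maps. Finally, the form of $\kappa$ suggests adding a logarithmic penalty on the weights to margin based selection algorithms.

## A. Complementary Proofs

The letter $C$ denotes absolute constants that may change from line to line. We use the functions

$$\psi(t)=\min\{1,\max\{0,\tfrac32-t\}\}\quad(t\in[-\infty,\infty]),\qquad\phi(t)=\sqrt t\,\ln(e^2/t)\quad(t\in[0,1]),$$

with $\phi(0)=0$. Since $\phi'(t)=\ln(1/t)/(2\sqrt t)$, the function $\phi$ is increasing and concave, hence subadditive. It satisfies $2\sqrt t\le\phi(t)\le2$.

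In sections A.1-A.3 all Euclidean distances between instances are at most 1. Weight vectors $n$ have nonnegative integer entries, and we write

$$\kappa(n)=\sum_j\ln(1+n_j),\qquad\Delta_n=\frac{\kappa(n)+\ln(e/\delta)}m.$$

Section A.4 reduces theorem 1 to this case.

### A.1. The Double Sample

Fix labeled points $(x_p,y_p)$ indexed by $p\in U=\{1,\dots,m\}\times\{\pm1\}$, and let $\sigma$ be uniform on $\{\pm1\}^m$. The point $(i,s)$ is *present* if $s=\sigma_i$ and *absent* otherwise. Until section A.4 the points stay fixed.

Each $p=(i,s)$ has two *queries*, a hit query and a miss query, so there are $4m$ queries. For either query $q$ of $p$ we put $x_q=x_p$. The *candidate set* $A_q$ consists of the points $(i',s')$ with $i'\ne i$ whose label equals $y_p$ (for the hit query) or differs from $y_p$ (for the miss query). For $B\subseteq A_q$ and a weight vector $v$, let

$$\rho_q(v,B)=\min\{\|x_q-x_{p'}\|_v:\ p'\in B\text{ is present}\}.$$

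Put $\ell(a,b)=\psi((b-a)/2)$ for $a,b\in[0,\infty]$, with $\ell(\infty,\infty)=1$. If $q$ and $q'$ are the hit and miss queries of $p=(i,s)$, define

$$f^n_p=\ell\big(\rho_q(n,A_q),\rho_{q'}(n,A_{q'})\big).$$

Thus $f^n_p=\psi(\theta^n_{S\setminus i}(x_p,y_p))$, where $S$ is the sample of present points.

For an array $g=(g_p)_{p\in U}$ of real functions of $\sigma$, let

$$X(g)=\frac1m\sum_{i=1}^m\big(g_{(i,-\sigma_i)}-g_{(i,\sigma_i)}\big),\qquad\|g\|^2=\frac1m\sum_{p\in U}g_p^2.$$

Both quantities are evaluated at $\sigma$. For an integer $b\ge1$, the array is *$b$-local* if each $g_{(i,s)}$ depends on at most $b$ coordinates of $\sigma$, none of which is $\sigma_i$.

**Lemma 1** *If $g$ is $b$-local and $\lambda>0$, then $\mathbb E_\sigma\exp\big(m\lambda X(g)-5bm\lambda^2\|g\|^2\big)\le1$.*

**Proof:** Let $u_i=g_{(i,-1)}-g_{(i,1)}$. Then $mX(g)=\sum_i\sigma_iu_i$ and $\sum_iu_i^2\le2m\|g\|^2$.

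Join $i$ and $j$ by an edge if $u_i$ depends on $\sigma_j$ or $u_j$ depends on $\sigma_i$. Any $t$ vertices span at most $2bt$ edges, so every subgraph has a vertex of degree at most $4b$. The graph therefore has a proper coloring with $\chi=5b$ colors.

For a color class $I$, let $\xi_I=\sum_{i\in I}(\chi\lambda\sigma_iu_i-\chi^2\lambda^2u_i^2/2)$. The $u_i$ with $i\in I$ are determined by the signs outside $I$. Conditioning on those signs and using $\cosh t\le e^{t^2/2}$ gives $\mathbb Ee^{\xi_I}\le1$. By convexity, $\mathbb E\exp(\chi^{-1}\sum_I\xi_I)\le1$. Finally, $\chi^{-1}\sum_I\xi_I\ge m\lambda X(g)-5bm\lambda^2\|g\|^2$. □

### A.2. Local Approximations

Fix an integer $r\ge1$. A *state* is a pair $(v,V)$, where $v$ is a vector of nonnegative integer weights and $V\subseteq U$ is a set of deleted points. A state determines three objects.

- The *list* $\Lambda_q$ of a query $q$ consists of the $2r$ points of $A_q\setminus V$ nearest to $x_q$ in $\|\cdot\|_v$, or of all of $A_q\setminus V$ if it has fewer points. Ties are broken by a fixed order on $U$.
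- The *score* of feature $j$ is
$$\mu_j=\frac1{8mr}\sum_q\sum_{p'\in\Lambda_q}(x_{q,j}-x_{p',j})^2.$$
Since distances are at most 1, $\sum_j\mu_j\le1$. Features are ranked by decreasing score, with ties broken by index.
- The *array* of the state is $g_p=\ell(\rho_q(v,\Lambda_q),\rho_{q'}(v,\Lambda_{q'}))$, where $q$ and $q'$ are the hit and miss queries of $p$.

Lists and scores do not depend on $\sigma$. Hence the array of a state is $4r$-local.

Let $\omega_a=1/(30a^64^r)$ for integers $a\ge1$. The following procedure generates a random state.

---

**Algorithm 1** Random state at level $r$

1. Start with $v=0$ and $V=\emptyset$.
2. Compute the lists and scores of $(v,V)$. Make exactly one of the following moves, and repeat until the procedure stops.

   (a) *Reveal.* There is one such move for each integer $a\ge1$ and each nonempty feature set $B$ on which $v$ vanishes and which lies among the $2a^44^r|B|$ highest ranked features. It has probability $\omega_a^{|B|}$ and sets $v_j=a$ for all $j\in B$.

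   (b) *Delete.* There is one such move for each query $q$. It has probability $1/(16m)$ and replaces $V$ by $V\cup\Lambda_q$.

   (c) *Stop.* With the remaining probability, output $(v,V)$.

---

For given $a$ and $|B|=b$ there are at most $\binom{2a^44^rb}b\le(2ea^44^r)^b$ reveal moves. The total probability of all reveal moves is thus at most

$$\sum_{a\ge1}\sum_{b\ge1}(5a^2)^{-b}\le\sum_{a\ge1}\frac1{4a^2}<\frac12.$$

The delete moves have total probability $1/4$. So the procedure is well defined, and at each step it stops with probability at least $1/4$. Let $\pi_r$ be the law of its output. This law depends on neither $\sigma$ nor $n$.

Now fix $n$ and $\sigma$. A state is *consistent* if $v_j\in\{0,n_j\}$ for all $j$ and all points of $V$ are absent. A query is *blocked* if its list has $2r$ points, all absent. A consistent state is *good* if

$$\text{(i)}\ \ \sum_j(n_j-v_j)^2\mu_j\le4^{-r},\qquad\text{(ii)}\ \ \text{at most }16m2^{-r}\text{ queries are blocked}.$$

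Let $G_r=G_r(n,\sigma)$ be the set of good states.

**Lemma 2** *The array $g$ of a good state satisfies $\|f^n-g\|^2\le17\cdot2^{-r}$ at $\sigma$.*

**Proof:** Let $e_q=\max_{p'\in\Lambda_q}\|x_q-x_{p'}\|_{n-v}$, with $e_q=0$ for an empty list. By (i), $\sum_qe_q^2\le8mr4^{-r}$.

Consider a query $q$ that is not blocked. If $\Lambda_q$ has no present point, then $\Lambda_q=A_q\setminus V$. As $V$ is absent, $\rho_q(v,\Lambda_q)=\rho_q(n,A_q)=\infty$.

Otherwise let $p'$ be the present point of $\Lambda_q$ nearest to $x_q$ in $\|\cdot\|_v$. As $V$ is absent, $p'$ is also nearest among all present points of $A_q$. Using $0\le v\le n$ and the triangle inequality,

$$\rho_q(v,\Lambda_q)=\rho_q(v,A_q)\le\rho_q(n,A_q)\le\|x_q-x_{p'}\|_n\le\rho_q(v,\Lambda_q)+e_q.$$

The function $\psi$ is 1-Lipschitz. So if neither query $q,q'$ of $p$ is blocked, then $(f^n_p-g_p)^2\le(e_q^2+e_{q'}^2)/4$. The difference is zero when one of the distances is infinite. By (ii) there are at most $16m2^{-r}$ other points $p$, and each contributes at most 1. Hence $\|f^n-g\|^2\le16\cdot2^{-r}+2r4^{-r}\le17\cdot2^{-r}$. □

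The next lemma is the main step. It bounds the probability of a good output from below, with no reference to $N$. Define

$$Z_r(\sigma)=\mathbb E_{(v,V)\sim\pi_r}\big[2^{|V|}\mathbf 1\{\text{all points of }V\text{ are absent}\}\big].$$

A fixed set $V$ is absent with probability at most $2^{-|V|}$, so $\mathbb E_\sigma Z_r\le1$. Note that $Z_r$ does not depend on $n$.

**Lemma 3** *For every $n$ and $\sigma$, $\ \pi_r(G_r)\,Z_r(\sigma)\ge\frac1{16}e^{-26r\kappa(n)}$.*

**Proof:** Let $W(n)=\prod_{j:n_j>0}\omega_{n_j}\le1$. For $a\ge1$,

$$\ln(1/\omega_a)=\ln30+6\ln a+r\ln4\le(11+2r)\ln(1+a)\le13r\ln(1+a).$$

Therefore $W(n)\ge e^{-13r\kappa(n)}$.

Run step 2 of algorithm 1 from a state $(v,V)$, call the output $(v^*,V^*)$, and put

$$\Phi(v,V)=\mathbb E\Big[2^{(|V^*|-|V|)/2}\,\mathbf 1\{(v^*,V^*)\in G_r\}\Big].$$

We claim that every consistent state satisfies

$$\Phi(v,V)\ge W(n-v)/4.\tag{6}$$

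There are finitely many consistent states. We use downward induction on $|\mathrm{supp}(v)|+|V|$.

*The state is good.* The procedure stops at once with probability at least $1/4$, which gives (6).

*Condition (i) fails.* For $a\ge1$ let $J_a=\{j:v_j=0,\ n_j=a\}$, and write $\mu(J_a)=\sum_{j\in J_a}\mu_j$. Then $\sum_aa^2\mu(J_a)>4^{-r}$. Since $\sum_a1/(2a^2)<1$, some $a$ satisfies $\mu(J_a)>\beta$, where $\beta=1/(2a^44^r)$.

Let $\mu_{(1)}\ge\dots\ge\mu_{(N)}$ be the sorted scores, and put $\mu_{(N+1)}=0$. Let $b_t$ be the number of members of $J_a$ among the $t$ highest ranked features. If $b_t\le\beta t$ for all $t$, summation by parts gives

$$\mu(J_a)=\sum_tb_t(\mu_{(t)}-\mu_{(t+1)})\le\beta\sum_tt(\mu_{(t)}-\mu_{(t+1)})=\beta\sum_j\mu_j\le\beta,$$

a contradiction. So $b_t>\beta t$ for some $t$. Let $B$ consist of these $b_t$ features. It is nonempty and $t<2a^44^r|B|$, so $(a,B)$ is a reveal move. This move leads to a consistent state $(v',V)$ with larger support. By induction,

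$$\Phi(v,V)\ge\omega_a^{|B|}\Phi(v',V)\ge\omega_a^{|B|}W(n-v')/4=W(n-v)/4.$$

*Condition (ii) fails.* The delete move of a blocked query leads to a consistent state and adds exactly $2r$ points to $V$. There are more than $16m2^{-r}$ such queries. By induction,

$$\Phi(v,V)\ge\sum_{q\text{ blocked}}\frac{2^r}{16m}\,\Phi(v,V\cup\Lambda_q)\ge W(n-v)/4.$$

This proves (6). We apply it to the initial state. Since $V$ is absent in every good state, the Cauchy-Schwarz inequality gives

$$\frac{W(n)^2}{16}\le\Big(\mathbb E_{\pi_r}\big[2^{|V|/2}\mathbf 1_{G_r}\big]\Big)^2\le\pi_r(G_r)\,\mathbb E_{\pi_r}\big[2^{|V|}\mathbf 1_{G_r}\big]\le\pi_r(G_r)Z_r(\sigma).\qquad\square$$

### A.3. Chaining

**Lemma 4** *There is an absolute constant $C_1$ such that, with probability at least $1-\delta$ over $\sigma$, for every $n$ and every $\epsilon\in(0,1]$,*

$$\|f^n\|^2\le3\epsilon\quad\Longrightarrow\quad X(f^n)\le C_1\sqrt{\Delta_n}\,\phi(\epsilon).$$

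**Proof:** For integers $r,K\ge1$ let $\lambda=\lambda_{r,K}=\sqrt{2^rK/m}$. Let $g$ and $g'$ be the arrays, at levels $r$ and $r+1$, of independent states drawn from $\pi_r$ and $\pi_{r+1}$. Define the following functions of $\sigma$:

$$Y_{r,K}=\mathbb E_g\exp\big(m\lambda X(g)-20rm\lambda^2\|g\|^2\big),$$

$$Y'_{r,K}=\mathbb E_{g,g'}\exp\big(m\lambda X(g'-g)-60rm\lambda^2\|g'-g\|^2\big).$$

The array $g$ is $4r$-local and $g'-g$ is $12r$-local. By lemma 1, both functions have expectation at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$Z_r\le3\cdot2^r/\delta,\qquad Y_{r,K}\le3\cdot2^{r+K}/\delta,\qquad Y'_{r,K}\le3\cdot2^{r+K}/\delta\qquad\text{for all }r,K.$$

Fix such a $\sigma$, and fix $n$ and $\epsilon$ with $\|f^n\|^2\le3\epsilon$. Take $K=\lceil m\Delta_n\rceil\le2m\Delta_n$. By lemma 3 and the last display, each of $\ln(1/\pi_r(G_r))$, $\ln Y_{r,K}$ and $\ln Y'_{r,K}$ is at most $CrK$, for every $r$.

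Let $\bar X_r$ be the mean of $X(g)$ under $\pi_r$ conditioned on $G_r$. Since $|X(g)-X(f^n)|\le\sqrt2\,\|g-f^n\|$, lemma 2 shows that $\bar X_r\to X(f^n)$.

Jensen's inequality under $\pi_r\times\pi_{r+1}$ conditioned on $G_r\times G_{r+1}$ gives

$$m\lambda(\bar X_{r+1}-\bar X_r)\le60rm\lambda^2\sup_{G_r\times G_{r+1}}\|g'-g\|^2+\ln\frac{Y'_{r,K}}{\pi_r(G_r)\pi_{r+1}(G_{r+1})}.$$

The supremum is at most $C2^{-r}$ by lemma 2, and $m\lambda^2=2^rK$. So the right side is at most $CrK$, and

$$\bar X_{r+1}-\bar X_r\le Cr\sqrt{2^{-r}K/m}.$$

Choose $r_0\ge1$ with $2^{-r_0}<\epsilon\le2^{1-r_0}$. By lemma 2 and $\|f^n\|^2\le3\epsilon$, the arrays of states in $G_{r_0}$ satisfy $\|g\|^2\le C2^{-r_0}$. The same argument applied to $Y_{r_0,K}$ gives $\bar X_{r_0}\le Cr_0\sqrt{2^{-r_0}K/m}$. Summing,

$$X(f^n)\le C\sqrt{K/m}\sum_{r\ge r_0}r2^{-r/2}\le C\sqrt{\Delta_n}\;r_02^{-r_0/2}\le C_1\sqrt{\Delta_n}\,\phi(\epsilon).\qquad\square$$

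### A.4. The Upper Bounds

**Proof (of theorem 1):** Divide all instances by $2R$, so that their distances are at most 1. Below, margins $\theta^n$ refer to the rescaled instances and margins $\theta^w$ to the original ones. For an integer vector $n$ put

$$T(n)=\frac1m\sum_i\psi\big(\theta^n_{S\setminus i}(x_i,y_i)\big),\qquad M(n)=\frac1m\sum_i\mathbb E_{(x,y)\sim\mathcal D}\,\psi\big(\theta^n_{S\setminus i}(x,y)\big).$$

*Step 1: symmetrization.* We show that with probability at least $1-2\delta$,

$$M(n)\le T(n)+(C_1+1)\sqrt{\Delta_n}\,\phi(M(n))\qquad\text{for all }n.\tag{7}$$

Draw the $2m$ points of section A.1 independently from $\mathcal D$, and draw $\sigma$ independently of them. The present points form $S\sim\mathcal D^m$, and the absent points form an independent sample. Let $T'(n)$ be the average of $f^n_p$ over the absent points. Then $X(f^n)=T'(n)-T(n)$ and $\|f^n\|^2\le T(n)+T'(n)$.

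Suppose that $S$ violates (7). Let $n$ be the first violating vector in a fixed enumeration, and drop it from the notation. Given $S$, the variable $T'$ is an average of $m$ independent $[0,1]$-valued variables. Its mean is $M$ and its variance is at most $M/m$. By Chebyshev's inequality, $|T'-M|\le\sqrt{2M/m}$ with conditional probability at least $1/2$.

Since $\Delta_n\ge1/m$ and $\phi(M)\ge2\sqrt M$, the violation gives

$$\sqrt{2M/m}\le\sqrt{\Delta_n}\,\phi(M)<M\qquad\text{and}\qquad T<M.$$

So on the Chebyshev event, $\|f^n\|^2\le3M$ and $X(f^n)>C_1\sqrt{\Delta_n}\,\phi(M)$. The conclusion of lemma 4 then fails with $\epsilon=M$. Hence (7) is violated with probability at most $2\delta$. Replacing $\delta$ by $\delta/2$ at most doubles $\Delta_n$. Thus, with probability at least $1-\delta$,

$$M(n)\le T(n)+C_2\sqrt{\Delta_n}\,\phi(M(n))\qquad\text{for all }n,\tag{8}$$

where $C_2=\sqrt2\,(C_1+1)$.

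*Step 2: rounding.* Given $w$ and $\gamma$, let $u_j=4R|w_j|/\gamma$ and $n_j=\lfloor u_j\rfloor$. Then $\Delta_n=\Delta$. If $z$ is a difference of rescaled instances, then $0\le\|z\|_u-\|z\|_n\le\|z\|_{u-n}\le1$. So $\theta^n$ is within $1/2$ of $2\theta^w/\gamma$, or both are infinite with the same sign. It follows that

$$\mathbf 1\{\theta^w\le0\}\le\psi(\theta^n)\le\mathbf 1\{\theta^w<\gamma\}.$$

In particular $T(n)\le\hat L$.

If $h_w(x)\ne y$, then some nearest sample point $x_l$ of $x$ has $y_l\ne y$. In that case $\theta^w_{S\setminus i}(x,y)\le0$ for every $i\ne l$. Hence $M(n)\ge(1-1/m)\,er_{\mathcal D}(h_w)$, and

$$er_{\mathcal D}(h_w)\le M(n)+1/m.\tag{9}$$

Now (3) follows from (8) and (9), because $\phi\le2$ and $1/m\le\sqrt\Delta$.

*Step 3: small errors.* Assume $\Delta\le1$, and let $t=M(n)-\hat L$. If $t>0$, then (8) and subadditivity give

$$t\le C_2\sqrt\Delta\,\phi(\hat L)+C_2\sqrt\Delta\,\phi(t).$$

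So either $t\le2C_2\sqrt\Delta\,\phi(\hat L)$ or $t\le4C_2^2\Delta\ln^2(e^2/t)$. In the second case either $t\le\Delta$ or $t\le4C_2^2\Delta\ln^2(e^2/\Delta)$. In all cases $t\le C(\sqrt\Delta\,\phi(\hat L)+\phi(\Delta)^2)$. Together with (9) and $1/m\le\Delta$, this gives (4). □

**Proof (of corollary 1):** Distances are measured on $F$. Call a sample point *isolated* if no other sample point lies within distance $\gamma/2$ of it. The balls of radius $\gamma/4$ around the isolated points are disjoint, and they lie in a ball of radius $R+\gamma/4$ in $\mathbb R^{|F|}$. So there are at most $d$ isolated points.

Suppose $x_i$ has sample-margin at least $\gamma$ and is not isolated. By (2), all sample points with other labels are at distance at least $\gamma$ from it. Its neighbor within distance $\gamma/2$ therefore has label $y_i$, and $\theta^F_{S\setminus i}(x_i,y_i)\ge\gamma/4$.

Thus $\hat L^{\gamma/4}_S(F)$ is at most $\hat{er}^\gamma_S(h_F)$ plus the fraction of isolated points. Apply (3) at margin $\gamma/4$, and use $\kappa(F,\gamma/4)\le|F|\ln(1+16R/\gamma)\le4\ln d$. □

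### A.5. The Lower Bounds

We use the following converse of the Chernoff bound.

**Theorem 3** *(Klein & Young, 2015) Let $B$ be a binomial variable with mean $\nu$ and success probability at most $1/2$. If $3\le t\le\nu/4$, then $\Pr[B\ge\nu+\sqrt{t\nu}]\ge e^{-9t}$.*

**Proof (of theorem 2(a)):** Let $b_j=\lfloor\log_2(Rw_j/4\gamma)\rfloor\ge1$ and $K=\sum_{j<k}b_j$. We have $2^{b_j}\le1+\lfloor4Rw_j/\gamma\rfloor\le2^{b_j+5}$ and $b_k\le b_1$. Hence $K/2\le\kappa(w,\gamma)\le10K$. For small $c$, the assumption $\Delta\le c$ gives $m\ge2K$ and $2(3/4)^m<\delta$.

*The distribution.* Take $K$ *ordinary cells*, each with mass $p=1/(2K)$ and label $+1$. Divide them into blocks $I_1,\dots,I_{k-1}$ with $|I_j|=b_j$. Add two *noise cells* of mass $1/4$ each, one with each label. Split every cell into $H$ equally likely elements, where $H$ is chosen below, and let $\Omega$ be the set of all elements. There are two kinds of features.

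- For each $j<k$ and each $A\subseteq I_j$, feature $(j,A)$ equals $2\gamma/w_j$ on the cells in $A$ and zero elsewhere.
- For each $\Gamma\subseteq\Omega$, feature $\Gamma$ equals $R2^{-|\Omega|}$ on $\Gamma$ and zero elsewhere.

An element belongs to at most one block. So features of the first kind contribute at most $\max_j2^{b_j}(2\gamma/w_j)^2\le R^2/8$ to its squared norm. Features of the second kind contribute at most $R^22^{-|\Omega|}\le R^2/2$. The instances therefore lie in a ball of radius $R$.

*The selected features.* Given $S$, let $A_j$ consist of the cells of $I_j$ whose empirical frequency exceeds $p$. Each of these cells holds at least two sample points, since $mp\ge1$. Let $O$ be the union of all other cells, including the noise cells. Let $\Gamma$ consist of the sampled positive elements of $O$ and the unsampled negative elements of $O$. The vector $w'$ gives weight $w_j$ to feature $(j,A_j)$ for $j<k$, and weight $w_k$ to feature $\Gamma$.

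A sample point outside $O$ is at distance zero from another positive sample point, and at distance at least $2\gamma$ from every negative one. So $\hat L^\gamma_S(w')$ is at most the empirical frequency of $O$.

After weighting, the elements of $O$ occupy two locations, one for $\Gamma$ and one for $O\setminus\Gamma$, and no other element lies at either. Suppose both noise cells are sampled. At the first location the sample points are all positive and the unsampled elements are all negative. At the second location the reverse holds. Both locations hold sample points, so every unsampled element of $O$ is misclassified. The sampled elements have total mass at most $m/H$. Writing $\hat p_a$ for the empirical frequency of the ordinary cell $a$, we obtain

$$er_{\mathcal D}(h_{w'})-\hat L^\gamma_S(w')\ge Q-\frac mH,\qquad\text{where}\quad Q=\sum_a(\hat p_a-p)_+.$$

*The size of $Q$.* Let $\xi=m(\hat p_a-p)$ and $s^2=\mathbb E\xi^2=mp(1-p)\ge m/(4K)\ge1/2$. Then $\mathbb E\xi^4\le s^2+3s^4\le5s^4$, and Hölder's inequality gives $\mathbb E|\xi|\ge s/\sqrt5$. Since $\mathbb E\xi_+=\mathbb E|\xi|/2$, we get $\mathbb EQ\ge\sqrt{K/(80m)}$. Also $\mathbb EQ^2\le K\sum_a\mathrm{Var}(\hat p_a)\le K/(2m)$. By the Paley-Zygmund inequality,

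$$\Pr\Big[Q\ge\tfrac12\sqrt{K/(80m)}\Big]\ge\frac1{160}\ge2\delta.$$

Next, $Q\ge\sum_a\hat p_a-1/2$, and $m\sum_a\hat p_a$ is binomial with success probability $1/2$. Let $t=\frac19\ln\frac1{2\delta}$, which lies in $[3,m/8]$ for small $c$. Theorem 3 gives $\Pr[Q\ge\sqrt{t/(2m)}]\ge2\delta$.

The larger of the two thresholds is at least $2c\sqrt\Delta$ for small $c$. Some noise cell is unsampled with probability at most $2(3/4)^m<\delta$. Choosing $H$ with $m/H\le c\sqrt\Delta$ completes the proof. □

**Proof (of theorem 2(b)):** This is the standard construction of Ehrenfeucht et al. (1989). By comparing volumes, a maximal $2\gamma$-separated subset of the ball has $P\ge(R/2\gamma)^k\ge2$ points. Give mass $1/(2m)$ to each of $H=\min\{m,P-1\}$ *light* points of this set, and the remaining mass to one more point of it. For any labeling of these points, (2) gives $\hat{er}^\gamma_S(h_F)=0$.

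Each light point is unsampled with probability at least $1/2$. Under a uniformly random labeling it is then misclassified with probability $1/2$. So for some fixed labeling, the misclassified light mass has expectation at least $H/(8m)$. This mass never exceeds $H/(2m)$. It is therefore at least $H/(16m)$ with probability at least $1/7$. Finally, $H\ge\frac12\min\{m,(R/2\gamma)^k\}$. □

**Proof (of theorem 2(c)):** We select groups of points in which the singleton estimate of the missing mass (Good, 1953) is too low. Fix an integer $r\ge3$. Let $s=\lceil4re^r\rceil$ and $\nu=se^{-r}$, so that $4r\le\nu\le5r$.

Take an orthonormal coordinate basis $e_1,\dots,e_s,e'_1,\dots,e'_H$. Group $a\in\{1,\dots,H\}$ consists of the $s$ positive points $e_i+2e'_a$ and the negative point $2e'_a$. All these points have norm less than 3. Let $\mathcal D$ be uniform on them, and let $m=r(s+1)H$. Each point then has mass $r/m$. We let $H\to\infty$.

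In a given group, let $B_0$ be the number of unsampled positive points and $B_1$ the number of positive points sampled exactly once. Call the group *active* if $B_0\ge\nu+\sqrt{r\nu}$ and its negative point is sampled at least twice. Let $F$ consist of the first $s$ coordinates and the coordinates of the active groups.

The sample counts in any two groups converge jointly in distribution to independent Poisson variables of mean $r$. By Chebyshev's inequality, the average over groups of any bounded function of a group's counts therefore converges in probability to its Poisson expectation.

In the Poisson model, $B_0$ is binomial with mean $\nu$. By theorem 3, a group is active with probability $\alpha\ge e^{-9r}/2$. Moreover, when $B_0\ge\nu$,

$$\mathbb E[B_1\mid B_0]=(s-B_0)\frac{re^{-r}}{1-e^{-r}}\le r\nu.$$

Put $\Delta_0=\alpha/(r(s+1))$. Then $|F|/m\to\Delta_0$ and $\Delta\to\Delta_0\ln25$ in probability. Also $\ln(1/\Delta_0)\le Cr$ and $r^2\Delta_0\le e^{-r}/4$.

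Under $F$, the inactive groups collapse onto the locations $e_1,\dots,e_s$ and $0$. With probability tending to one, some group has every point sampled at least twice. That group is inactive, so each of these locations then holds at least two sample points. Points with different labels are at distance at least 1. Hence only the positive points of active groups that are sampled exactly once can have leave-one-out margin below $1/2$.

An unsampled positive point of an active group is at distance 1 from a negative sample point, and at distance at least $\sqrt2$ from all positive sample points. It is therefore misclassified. Consequently, with error terms tending to zero in probability,

$$\hat L\le\Delta_0r\nu+o(1),\qquad er_{\mathcal D}(h_F)\ge\Delta_0r(\nu+\sqrt{r\nu})-o(1).$$

For large $H$ we thus have, with probability at least $1-\eta$,

$$\Delta\le4\Delta_0,\qquad\hat L\le6r^2\Delta_0,\qquad er_{\mathcal D}(h_F)-\hat L\ge r^2\Delta_0.$$

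Since $\phi$ is increasing and $\ln(1/\Delta_0)\le Cr$, the first two inequalities give $\sqrt\Delta\,\phi(\hat L)+\phi(\Delta)^2\le Cr^2\Delta_0$. Together with the third, this proves the stated inequality. Taking $r$ with $2e^{-r}\le\eta$ ensures that $\hat L\le\eta$ and $\Delta\le\eta$. □
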